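# The Computational Cost of Multiscale Change-Point Inference under Totally Positive Blur

Claude

*Autonomous unpublished manuscript*

**Abstract.** A step function with values in a known bounded interval is observed at $n$ points through a known totally positive averaging operator, such as a Gaussian blur, in independent sub-exponential noise. Its change-points lie on a given grid with at most $n$ cells. We ask how much computation is needed to estimate their number $K$.

For every such operator and every $K$, a dyadic version of the multiscale estimator SMUCE can be computed in time $n^{O(\log n)}$, together with confidence bands and a confidence region for the change-points. The multiscale constraint is met to inverse polynomial accuracy, and the number of jumps is not relaxed. At a prescribed confidence level the estimator does not overestimate $K$, and it finds $K$ under a distance condition which extends the known one for direct observations.

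Under the randomized exponential time hypothesis the exponent $\log n$ is optimal up to a constant. The lower bound applies to all estimators. It holds for Gaussian blur and monotone signals whose number of change-points is statistically easy to determine, on an irregular grid that is part of the input.

## 1. Introduction

Suppose that we observe

$$Y_i=(A\vartheta)_i+\xi_i,\qquad i=1,\dots,n, \tag{1}$$

where $A$ is a known $n\times p$ matrix, the errors $\xi_i$ are independent, and $\vartheta\in[0,1]^p$ is piecewise constant with an unknown number $K$ of change-points. We want

(i) an estimate of $K$ which exceeds $K$ with probability at most $\alpha$,

(ii) a step function with no more than that number of change-points which fits the data,

(iii) confidence statements for the values of $\vartheta$ and the positions of its jumps.

For $A$ equal to the identity, Frick, Munk and Sieling (2014) achieve all three with SMUCE, which minimizes the number of change-points subject to a multiscale test. In their Section 6.3 they point out that this is an $\ell_0$ problem whose design violates the restricted isometry property. It is nevertheless solved by dynamic programming, because each segment can be examined separately.

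Most instruments smooth the signal before recording it. Every observation then depends on many segments, and that dynamic program no longer applies. Exhaustive search visits about $p^K$ configurations. We determine the worst-case cost of (i)–(iii) for totally positive $A$, the classical model for smoothing that creates no new oscillations.

### 1.1. Multiscale estimation from blurred data

For $p\le n$ and every totally positive averaging matrix $A$, the problem defining a dyadic version of SMUCE can be solved to inverse polynomial accuracy in time $n^{O(\log n)}$ (Theorem 2.1). The exponent does not depend on $K$. No smoothness, translation invariance or conditioning of $A$ is assumed, and the jumps may have either sign and be arbitrarily close. Theorem 2.2 gives finite sample guarantees for the resulting estimator and confidence sets.

### 1.2. A lower bound for all estimators

One might hope that another estimator does the same job in polynomial time, at least for strong signals. Under the randomized exponential time hypothesis, none does so even in time $n^{c\log n}$ for a small constant $c$ (Theorem 2.3).

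The hard instances have Gaussian blur, equidistant observations, standard normal errors and a monotone signal. The squared distance to all signals with fewer change-points is at least $n^{1/50}$, whereas a multiple of $\log^3n$ is enough for SMUCE. The admissible change-point locations form an irregular grid, which is given to the estimator.

### 1.3. Ideas of the proofs

For the upper bound we merge the rows and columns of $A$ into one sequence. Total positivity lets us do this so that only $O(\log n)$ numbers have to be passed across any cut. These numbers become the state of a dynamic program.

For the lower bound we start from a staircase with jumps at $0,1,\dots,m$ and displace the jump at $a$ by a tiny multiple of an integer $u_a$. The displacement can be hidden by a wide Gaussian blur essentially only when $a\mapsto u_a$ is a polynomial of low degree. Such a polynomial satisfies $u_{a+\nu}\equiv u_a \pmod\nu$ for every prime $\nu$ above its degree. Two jumps at distance $\nu$ therefore share about $\log_2\nu$ bits.

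Vinogradov's three primes theorem shows that these congruences connect the $m+1$ jumps well enough to encode a Boolean formula of size proportional to $m^2$. The sample size needed is only $2^{O(m)}$.

### 1.4. Earlier work

Boysen, Bruns and Munk (2009) prove that jump-penalized least squares estimates $K$ consistently for a fixed blurred step function. They assume that an approximate global minimizer is available. For general operators such minimization is NP-hard (Natarajan, 1995; Storath, Weinmann and Demaret, 2014). Zhang, Wainwright and Jordan (2014) obtain a computational gap in sparse regression for specially constructed designs.

Efficient algorithms are known under structural conditions. Jewell and Witten (2018) solve the $\ell_0$ problem for an exponential kernel, and Das and Kempe (2008) approximate it for Gram matrices of constant bandwidth. Kelner, Koehler, Meka and Rohatgi (2021) obtain fast prediction rates for precision matrices of small treewidth. Under total positivity, $\ell_1$ relaxation can fail (Marmary and Grussler, 2025). We know of no earlier quasi-polynomial algorithm that minimizes the number of jumps for all totally positive blurs, and of no superpolynomial lower bound for counting jumps under Gaussian blur.

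Several of our tools have precedents.

- Rounding the state of a dynamic program is standard; see Das and Kempe (2008) and Bienstock and Muñoz (2018).
- Low numerical rank is well known for smooth or algebraically structured kernels (Greengard and Strain, 1991; Beckermann and Townsend, 2017; Qin and Ying, 2019). We derive the version needed here from two-colourings of path families, a device used by Rhoades and Skandera (2005).
- Fitting a polynomial through prescribed lists is a form of Reed–Solomon decoding. Hardness results for that problem are due to Guruswami and Vardy (2005) and Gandikota, Ghazi and Grigorescu (2018).
- Cutting a formula into blocks of square root size, and routing its constraints through a host graph, are familiar from Aaronson, Impagliazzo and Moshkovitz (2014) and Marx (2010), respectively.

## 2. Theory

This section states the results. The algorithm is described in Section 3, and all proofs are in the supplement.

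### 2.1. Notation and model

A matrix is *totally positive* if all its minors are nonnegative. A *blur* is a totally positive matrix whose rows sum to one.

The main example is the following. Let $-\infty=t_0<t_1<\dots<t_{p-1}<t_p=\infty$ be a grid, and identify $g\in\mathbb R^p$ with the step function on $\mathbb R$ that equals $g_j$ between $t_{j-1}$ and $t_j$. Convolution with the $\mathcal N(0,h^2)$ density $\varphi_h$, evaluated at $i/n$, is given by

$$A_{ij}=\Phi\Big(\frac{t_j-i/n}{h}\Big)-\Phi\Big(\frac{t_{j-1}-i/n}{h}\Big). \tag{2}$$

Other blurs are the identity, the analogues of (2) for all Pólya frequency densities, transition matrices of birth and death processes, and products of these (Karlin, 1968).

We assume that for a known $\sigma\ge1$,

$$\mathbf E\,e^{t\xi_i}\le e^{\sigma^2t^2/2}\qquad\text{for }|t|\le1/\sigma. \tag{3}$$

After an affine change of scale, this covers every regular one-parameter exponential family whose mean stays in a compact part of the mean space.

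Write $J(g)=\{j:g_j\ne g_{j+1}\}$ and $\mathcal S[k]=\{g\in[0,1]^p:\#J(g)\le k\}$. Let $\mathcal D$ be the family of dyadic intervals $\{a2^l+1,\dots,(a+1)2^l\}$ contained in $\{1,\dots,n\}$. Besides the Euclidean norm $\|\cdot\|$ we use

$$\|v\|_{\mathcal D}=\max_{I\in\mathcal D}|I|^{-1/2}\Big|\sum_{i\in I}v_i\Big|.$$

The distances from $\vartheta$ to the signals with fewer change-points are

$$\gamma(\vartheta)=\min_{g\in\mathcal S[K-1]}\|A(\vartheta-g)\|_{\mathcal D},\qquad \Gamma(\vartheta)=\min_{g\in\mathcal S[K-1]}\|A(\vartheta-g)\|.$$

Both are infinite if $K=0$.

### 2.2. Minimizing the number of change-points

Let $Z_I\subset\mathbb R$ and $W_j\subset[0,1]$ be closed intervals, let $J_0$ be a set of positions, and let $\ell_1,\dots,\ell_n$ be 1-Lipschitz functions on $[0,1]$. Consider the problem

$$\min_g\sum_{i=1}^n\ell_i\big((Ag)_i\big)\quad\text{s.t.}\quad \#(J(g)\setminus J_0)\le k,\quad \sum_{i\in I}(Ag)_i\in Z_I\ \ (I\in\mathcal D),\quad g_j\in W_j\ \ (j\le p). \tag{4}$$

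**Theorem 2.1 (Upper bound).** *Let $A$ be a blur, $N=n+p$ and $0<\varepsilon\le1$. There is a deterministic algorithm that uses $(N/\varepsilon)^{O(\log(N/\varepsilon))}$ operations and evaluations of the $\ell_i$, and does one of the following.*

1. *It reports, correctly, that (4) is infeasible.*
2. *It returns $g\in[0,1]^p$ which satisfies the first constraint exactly and the others up to $\varepsilon$, and whose objective exceeds the value of (4) by at most $\varepsilon$.*

*The constant in the exponent is absolute.*

### 2.3. The estimator and its confidence set

A blurred candidate need not be constant anywhere, so we test residual sums on all dyadic intervals that are not too short. For $\alpha\in(0,1)$ put $x=\log(4n/\alpha)$, $q=\sigma\sqrt{2x}$ and

$$T(Y,g)=\max_{I\in\mathcal D,\ |I|\ge2x}|I|^{-1/2}\Big|\sum_{i\in I}\big(Y_i-(Ag)_i\big)\Big|,$$

an empty maximum being zero. The condition $T(Y,g)\le q$ has the form allowed in (4).

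Run the algorithm with this condition, $W_j=[0,1]$ and $J_0=\emptyset$, for $k=0,1,\dots,p-1$. Let $\hat K$ be the first $k$ for which a vector is returned, and call this vector $\hat\vartheta$. If none is returned, set $\hat K=p-1$ and $\hat\vartheta=0$. Rescaled negative log-likelihoods are a natural choice for the $\ell_i$, but the next result holds for any choice. Put

$$\mathcal C=\{g\in\mathcal S[\hat K]:T(Y,g)\le q\}.$$

**Theorem 2.2 (Inference).** *Let $A$ be a blur and assume (1) and (3). For every $\vartheta\in[0,1]^p$, the following statements hold together with probability at least $1-\alpha$.*

1. *$\hat K\le K$.*
2. *$\|A(\hat\vartheta-\vartheta)\|_{\mathcal D}\le3q$ and $\|A(\hat\vartheta-\vartheta)\|^2\le1764(K+1)q^2\log(en)$.*
3. *If $\gamma(\vartheta)>3q$, then $\hat K=K$ and $\vartheta\in\mathcal C$.*

*The condition in 3 is satisfied whenever $\Gamma(\vartheta)^2>1764\,Kq^2\log(en)$.*

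To compare with the direct case, let $A$ be the identity. Suppose that all segments have length at least $n\lambda\ge2$ and all jumps have size at least $\Delta$. A candidate with fewer change-points is constant on the $2\lfloor n\lambda/2\rfloor$ points around some true jump. By (7) below, $\gamma(\vartheta)\ge\Delta\sqrt{\lfloor n\lambda/2\rfloor}/14$. Statement 3 thus recovers the condition $n\lambda\Delta^2/\log n\to\infty$ of Frick, Munk and Sieling.

### 2.4. Gaussian blur

The *randomized exponential time hypothesis* (rETH) asserts that, for some $c>0$, no bounded-error randomized algorithm decides 3-SAT with $v$ variables in time $O(2^{cv})$.

A *Gaussian instance* is model (1) with the matrix (2), $p\le n$, rational $h$, a rational grid in $(0,1)$ and standard normal errors. An estimator receives $n$, $h$, the grid, and the observations rounded to $n$ binary places.

**Theorem 2.3 (Lower bound).** *Assume rETH. There is $c>0$ such that no randomized estimator $\tilde K$ with running time $O(n^{c\log n})$ satisfies $\mathbf P(\tilde K=K)\ge2/3$ for all large $n$ and all Gaussian instances in which*

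$$\vartheta\text{ is nondecreasing},\qquad K\le\log n,\qquad \Gamma(\vartheta)^2\ge n^{1/50}.$$

The same bound applies to two other tasks, because on these instances each of them reveals $K$. One is to return an element of $\mathcal S[K]$ with squared prediction error below $n^{1/50}$. The other is to return a confidence set, as SMUCE does, together with the common number of change-points of its members.

Taking $\alpha=\varepsilon=1/n$ in Theorems 2.1 and 2.2 gives matching bounds on one class.

**Corollary 2.4.** *There are constants $c,C>0$ such that, on the Gaussian instances with $n\ge2$ and $\Gamma(\vartheta)^2\ge CK\log^2n$, the number $K$ can be estimated with error probability at most $1/n$ in time $O(n^{C\log n})$. Under rETH it cannot be estimated on this class with error probability at most $1/3$ in time $O(n^{c\log n})$.*

## 3. Implementation

### 3.1. Ordering the rows and columns

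A *cut* is a pair $(i,j)$ with $0\le i\le n$ and $0\le j\le p$. Its two off-diagonal blocks are $A[\le i,>j]$ and $A[>i,\le j]$. A *sweep* is a sequence of cuts, indexed by $t=0,\dots,N$, which leads from $(0,0)$ to $(n,p)$ and passes one row or one column at each step.

Let $M_t$ be $A$ with all entries outside the off-diagonal blocks of the $t$-th cut replaced by zero. Write $s_1\ge s_2\ge\dots$ for singular values, extended by zeros.

**Lemma 3.1.** *For every blur $A$ and every $r\ge1$, one can find in polynomial time a sweep with $s_{2r+1}(M_t)\le n2^{-r/2}$ for all $t$.*

The vector $M_tg$ records what each observation receives from the other side of the cut. We have $M_0=M_N=0$, and the steps act as follows.

- If step $t$ passes column $j$, then $M_tg-M_{t-1}g=g_j(M_t-M_{t-1})e_j$.
- If step $t$ passes row $i$, then $M_tg$ and $M_{t-1}g$ agree outside coordinate $i$, and $(Ag)_i=(M_{t-1}g)_i+(M_tg)_i$.

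### 3.2. The dynamic program

Put $\delta=1/\lceil4N^2/\varepsilon\rceil$, $\mathbb G=\delta\mathbb Z\cap[0,1]$ and $r=\lceil2\log_2(2N^2/\delta)\rceil$. Take the sweep of Lemma 3.1.

For $g\in[0,1]^p$, the vector $M_tg$ has norm at most $\sqrt n$. It lies within $\delta/2$ of the span of the first $2r$ left singular vectors of $M_t$. A cubic lattice in that span gives a set $\mathcal N_t$ of $(N/\varepsilon)^{O(r)}$ points such that every $M_tg$ is within $\delta$ of one of them. We take $\mathcal N_0=\mathcal N_N=\{0\}$.

We build a graph with layers $0,\dots,N$. A path through it chooses levels $g_j\in\mathbb G$ and provisional means $\mu_i\in\mathbb G$. A vertex in layer $t$ stores

- a point of $\mathcal N_t$,
- the most recent level,
- the number of jumps outside $J_0$ so far, which must not exceed $k$,
- the partial sums of the $\mu_i$ over the dyadic intervals that have been entered but not completed.

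Consider an edge from a vertex with point $z\in\mathcal N_{t-1}$ to one with point $z'\in\mathcal N_t$. At column $j$, the edge chooses $g_j$ within $\delta$ of $W_j$, costs nothing, and requires

$$\|z'-z-g_j(M_t-M_{t-1})e_j\|_\infty\le2\delta. \tag{5}$$

At row $i$, it chooses $\mu_i$, costs $\ell_i(\mu_i)$, and requires

$$|z'_l-z_l|\le2\delta\quad(l\ne i),\qquad |\mu_i-z_i-z'_i|\le3\delta. \tag{6}$$

For each $I\in\mathcal D$ ending at $i$, it also requires $\sum_{l\in I}\mu_l$ to be within $2n\delta$ of $Z_I$. In both cases the stored level, count and sums are updated accordingly.

The algorithm returns the levels of a cheapest path from the initial vertex to layer $N$. It reports infeasibility if no such path exists.

### 3.3. Confidence bands and regions

Divide $[0,1]$ into cells of length at most $\varepsilon$. For each position $j$ and each cell, run the algorithm with $T(Y,g)\le q$, $k=\hat K$ and $W_j$ equal to that cell. Keep the cell if a vector is returned. This gives a band containing every member of $\mathcal C$.

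Similarly, keep the position $j$ if a vector is returned for $J_0=\{j\}$ and $k=\hat K-1$. The retained positions include all change-points of all members of $\mathcal C$.

Each retained cell or position comes with a vector that meets its defining constraints up to $\varepsilon$. Only polynomially many runs are needed. If $\gamma(\vartheta)>3q$, the band and the region have joint coverage at least $1-\alpha$.

## 4. Discussion

### 4.1. The linear model viewpoint

Conditions of restricted isometry type make an $\ell_0$ problem tractable by justifying a convex surrogate. Total positivity acts differently. It stops the exponent in the cost of the search from growing once $K$ exceeds a multiple of $\log n$. Theorem 2.3 shows that, under rETH, the search cannot be shortened essentially when $K$ is of order $\log n$.

### 4.2. Limitations

The algorithm establishes a complexity bound and is not proposed for routine use. The constants in Theorem 2.2 have not been optimized, although (4) also admits scale-dependent thresholds.

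The lower bound makes essential use of the irregular grid. It leaves open whether Gaussian blur admits a polynomial time procedure when the admissible locations are equidistant or unrestricted.

## 5. Supplement: proofs

We use the following published results.

**(F1)** Nonsingular totally positive matrices are dense among the square totally positive matrices. Each of them is a positive diagonal matrix times a product of matrices $\mathrm{Id}+\tau e_ae_{a'}^{\top}$ with $\tau\ge0$ and $|a-a'|=1$ (Whitney and Loewner; see Fallat and Johnson, 2011, Chapter 2).

**(F2)** If $A$ is totally positive, then $Aw$ has no more sign changes than $w$, zeros being ignored (Karlin, 1968, Chapter 5).

**(F3)** Under rETH there is $c_1>0$ such that 3-SAT with $M$ clauses has no bounded-error randomized algorithm with running time $O(2^{c_1M})$ (the sparsification lemma of Impagliazzo, Paturi and Zane, 2001).

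**(F4)** There is $c_0>0$ such that, for all large $\kappa$, every odd $d\in[310\kappa,320\kappa]$ is a sum of three primes from $(100\kappa,110\kappa]$ in at least $c_0\kappa^2/\log^3\kappa$ ways. This is Vinogradov's theorem with restricted summands. It follows from Green and Tao (2010, Corollary 1.7), applied to the forms $y_1,y_2,d-y_1-y_2$ on a polygon of area at least $50\kappa^2$.

### 5.1. Proof of Lemma 3.1

**Lemma 5.1.** *Let $G$ be a totally positive $2r\times2r$ matrix, $I=\{1,\dots,r\}$ and $I'=\{r+1,\dots,2r\}$. Then*

$$\det G[I,I']\,\det G[I',I]\le2^{-r^2}\operatorname{per}G,$$

*where $\operatorname{per}$ denotes the permanent.*

*Proof.* Both sides are continuous and scale in the same way when a row is rescaled. By (F1) we may assume $G=\prod_{l=1}^{l_0}(\mathrm{Id}+\tau_le_{a_l}e_{a'_l}^{\top})$.

Start one walker at each site $1,\dots,2r$. At step $l$ a walker either stays, with weight $1$, or jumps from $a_l$ to $a'_l$, with weight $\tau_l$. The permanent is the total weight of the systems of walks that end at distinct sites.

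Colour the walkers starting in $I$ red and the others blue. Call a system *good* if the red walkers end in $I'$, the blue walkers end in $I$, and two walkers of the same colour never share a site. By the Cauchy–Binet formula, the left side of the claim is the total weight of the good systems.

Fix the occupation numbers, at all sites and times, of some good system. They are at most two, and they determine the weight. It suffices to show that at most a fraction $2^{-r^2}$ of the systems with these occupation numbers are good.

A step in which exactly one walker jumps changes the occupation of $(a_l,a'_l)$ in one of four ways:

$$\text{(a) }(1,0)\to(0,1),\qquad\text{(b) }(1,1)\to(0,2),\qquad\text{(c) }(2,0)\to(1,1),\qquad\text{(d) }(2,1)\to(1,2).$$

Let $n_b,n_c,n_d$ count the last three types. No site is doubly occupied at the beginning or the end, so $n_b=n_c$. There is a choice of which walker jumps only in (c) and (d). Hence there are exactly $2^L$ systems, where $L=n_c+n_d$.

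A *single* is a pair (time, site) occupied by exactly one walker. A good system is determined by the colours of its singles. Each step links the singles before and after it in pairs:

- In (b), the two singles that disappear are linked and have opposite colours.
- In (c), the two singles that appear are linked and have opposite colours.
- In (a) and (d), the single at the two sites before the step is linked to the one after it, and they have the same colour.
- Any other single is linked to its successor at the same site, and they have the same colour.

The links form cycles, and paths whose ends are at time $0$ or $l_0$. The colours on the paths are forced. If there are $f$ cycles, there are therefore at most $2^f$ good systems.

Give each single the rank one plus the number of walkers to its left. Let $H_l$ be the sum of the ranks of the red singles at time $l$ minus that of the blue singles. Then $H_{l_0}-H_0=2r^2$. The increment of $H$ is $\pm1$ in steps (b) and (c), $\pm2$ in steps (d), and zero otherwise. So the absolute increments add up to $2L$.

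Reversing all colours on all cycles respects the links and leaves $H_0$ and $H_{l_0}$ unchanged. It negates the increments that belong to cycles. These increments therefore add up to zero.

Every cycle has a link of type (c) at its earliest time and one of type (b) at its latest time. The absolute increments on cycles thus add up to at least $2f$. It follows that $2r^2\le2L-2f$, that is, $2^f\le2^{-r^2}2^L$. ∎

*Proof of Lemma 3.1.* Let $B$ and $B'$ be the upper right and lower left blocks of a cut. The product $s_1(B)\cdots s_r(B)$ is the operator norm of the matrix of $r\times r$ minors of $B$. These minors are nonnegative, so the product is at most their sum. The same holds for $B'$.

A minor of $B$ and a minor of $B'$ are the two off-diagonal minors of a $2r\times2r$ submatrix of $A$, and different pairs give different submatrices. The permanents of all such submatrices add up to at most $(\sum_{ij}A_{ij})^{2r}=n^{2r}$. Lemma 5.1 gives $(s_r(B)s_r(B'))^r\le2^{-r^2}n^{2r}$. Hence, at every cut,

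$$\min\{s_r(B),s_r(B')\}\le\zeta:=n2^{-r/2}.$$

Starting at $(0,0)$, we maintain $s_{r+1}(B)\le\zeta$ and $s_{r+1}(B')\le\zeta$. If $i<n$ and $s_r(B)\le\zeta$, pass a row. Then $B$ gains a row and $B'$ loses one, so both bounds persist by interlacing. If instead $j<p$ and $s_r(B')\le\zeta$, pass a column, with the same effect.

One of these moves is available until $(n,p)$ is reached, because $B'$ is empty when $i=n$ and $B$ is empty when $j=p$. The nonzero singular values of $M_t$ are those of $B$ and $B'$ together, so $s_{2r+1}(M_t)\le\zeta$. ∎

### 5.2. Proof of Theorem 2.1

At most $1+\log_2n$ dyadic intervals are incomplete at any step, and each partial sum lies in $\delta\mathbb Z\cap[0,n]$. The graph therefore has $(N/\varepsilon)^{O(\log(N/\varepsilon))}$ vertices and edges, which gives the running time.

Let $g^\circ$ be feasible for (4). Round its entries down to $\mathbb G$, obtaining $g$ with $J(g)\subset J(g^\circ)$. Round $Ag$ down to obtain $\mu$, and choose $z_t\in\mathcal N_t$ within $\delta$ of $M_tg$. The identities in Section 3.1 give (5) and (6), and $\|\mu-Ag^\circ\|_\infty\le2\delta$. So these choices form a path. Its cost exceeds the objective of $g^\circ$ by at most $2n\delta$.

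Conversely, take any path, with levels $g$, means $\mu$ and points $z_t$. Suppose that row $i$ is passed at step $t$. At every other step $t'$, the $i$-th coordinates of $z_{t'}-z_{t'-1}$ and $(M_{t'}-M_{t'-1})g$ differ by at most $2\delta$. Summing forwards from $z_0=0$ and backwards from $z_N=0$ gives

$$|(z_{t-1}-M_{t-1}g)_i|+|(z_t-M_tg)_i|\le2(N-1)\delta.$$

By (6), $|\mu_i-(Ag)_i|\le3N\delta$. The returned vector thus violates each interval constraint, and exceeds the optimal value, by at most $n(2+3N)\delta\le\varepsilon$. The count of jumps is exact.

Enlarging the tolerances by a constant factor, and reducing $\delta$ accordingly, absorbs errors of order $\delta/N^2$ in the input and the singular value decompositions. The bound therefore also holds in finite precision arithmetic. ∎

### 5.3. Proof of Theorem 2.2

Every interval $I\subset\{1,\dots,n\}$ is a disjoint union of dyadic intervals, with at most two of each length. Summing a geometric series gives

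$$\Big|\sum_{i\in I}v_i\Big|\le7\sqrt{|I|}\,\|v\|_{\mathcal D}. \tag{7}$$

**Lemma 5.2.** *If $A$ is a blur and $w\in\mathbb R^p$, then $\|Aw\|^2\le98(\#J(w)+1)\log(en)\|Aw\|_{\mathcal D}^2$.*

*Proof.* Put $v=Aw$ and $k=\#J(w)$, and let $y>0$. By (F2), $v-y\mathbf 1=A(w-y\mathbf 1)$ has at most $k$ sign changes. So $\{i:v_i>y\}$ is covered by at most $k+1$ intervals on which $v\ge y$. By (7), each has length at most $49\|v\|_{\mathcal D}^2/y^2$.

The same applies to $-v$. Hence the $l$-th largest of the numbers $v_i^2$ is at most $98(k+1)\|v\|_{\mathcal D}^2/l$. Now sum over $l$. ∎

For $|I|\ge2x$ we may use (3) with $t=\pm\sqrt{2x/|I|}/\sigma$. This gives $\mathbf P(|\sum_{i\in I}\xi_i|>q\sqrt{|I|})\le2e^{-x}$. As $\#\mathcal D\le2n$, the event $T(Y,\vartheta)\le q$ has probability at least $1-\alpha$.

On this event $\vartheta$ is feasible for $k=K$. Hence $\hat K\le K$ and $T(Y,\hat\vartheta)\le q+\varepsilon$. The normalized sum of $A(\hat\vartheta-\vartheta)$ over a dyadic interval is then at most $2q+\varepsilon\le3q$ in modulus if $|I|\ge2x$. Otherwise it is at most $\sqrt{|I|}\le q$, since all entries lie in $[-1,1]$.

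Together with Lemma 5.2 this proves statements 1 and 2. If $\hat K<K$, then $\hat\vartheta\in\mathcal S[K-1]$ and so $\gamma(\vartheta)\le3q$, which proves statement 3. Finally, for $K\ge1$, Lemma 5.2 gives $\Gamma(\vartheta)^2\le196K\log(en)\gamma(\vartheta)^2$. ∎

### 5.4. Encoding a formula in an integer-valued polynomial

Write $\nabla u_a=u_{a+1}-u_a$. For an integer sequence $u$ and an odd prime $\nu$, the binomial theorem gives

$$\nabla^\nu u_a\equiv u_{a+\nu}-u_a\pmod\nu. \tag{8}$$

**Lemma 5.3.** *Given a 3-CNF formula with $M$ clauses, a randomized procedure running in time $2^{O(\sqrt M)}$ produces the following with probability tending to one as $M\to\infty$: a square integer $\kappa\asymp\sqrt M$, an integer $Q\le4^{110\kappa}$, and nonempty $Q$-periodic sets $S_0,\dots,S_m\subset\mathbb Z$, where $m=400\kappa$, with these properties.*

1. *All but at most one of the sets contain $0$.*
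2. *If the formula is satisfiable, there is a real polynomial $u$ of degree less than $41\kappa$ with $u(a)\in S_a$ for all $a$, and*
$$|u(z)|\le16^my^{41\kappa}\qquad\text{for }y\ge1,\ z\in\mathbb C,\ |z|\le ym. \tag{9}$$
3. *If there are $u_a\in S_a$ with $\nabla^{100\kappa}u_a=0$ for $0\le a\le m-100\kappa$, then the formula is satisfiable.*

*Proof. Step 1: a matrix problem.* Introduce a new variable, add its negation to every clause, and add the variable itself as a unit clause. Then replace the occurrences of each variable by separate copies, tied together by a cycle of implications.

Satisfiability is unchanged. There are now $M'=O(M)$ clauses, each with at most four literals, and every variable occurs in at most three clauses. The all-false assignment violates only the unit clause.

Let $s=\lceil\sqrt{M'}\rceil$ and $L=12s$. Divide the clauses into $L$ possibly empty groups of at most $s$ clauses, with the unit clause alone in its group. A variable shares a group with fewer than $L$ other variables. So we can greedily colour the variables with $L$ colours such that the variables in any group have different colours.

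Let entry $(i,j)$ of a binary $L\times L$ matrix represent the variable of colour $i$ in group $j$, if there is one. The *condition on row $i$* is that entries representing the same variable agree. The *condition on column $j$* is that the clauses of group $j$ hold.

The formula is satisfiable if and only if some matrix meets all these conditions. The zero matrix meets all but one column condition, and that condition can be met on its own.

*Step 2: routes.* Let $\kappa$ be the least square that is at least $C_0L$, where $C_0\ge2$ is a constant fixed below. Let $\mathcal P$ be the set of primes in $(100\kappa,110\kappa]$ and $Q$ their product. Chebyshev's bound gives $Q\le4^{110\kappa}$.

Place row $i$ at position $2i$ and column $j$ at position $314\kappa+2j+1$. Their distance is odd and lies in $[310\kappa,320\kappa]$. Independently for each $(i,j)$, choose uniformly a representation $\nu_1+\nu_2+\nu_3$ of this distance by primes in $\mathcal P$. It defines a *route* of three hops,

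$$2i\ \to\ 2i+\nu_1\ \to\ 2i+\nu_1+\nu_2\ \to\ 314\kappa+2j+1.$$

The intermediate positions are neither row nor column positions. A hop from $a$ to $a+\nu$ uses the *channel* $(\nu,\ a\bmod\nu)$.

We bound the number of possible routes through a given channel. There are three choices for the number of the hop and at most four for its starting point. One of the other two primes can be chosen in $\#\mathcal P$ ways. The last prime is then confined to an interval of length $4L$. These data determine the route and its endpoints.

By the prime number theorem, for fixed $C_0$ and large $M$ there are at most $12\cdot(11\kappa/\log\kappa)(5L/\log\kappa)$ possibilities. By (F4), each is chosen with probability at most $\log^3\kappa/(c_0\kappa^2)$. So the number of routes using the channel is a sum of independent indicators with mean at most

$$\bar\mu=660\log\kappa/(c_0C_0).$$

With $b_0=\lfloor\log_2\kappa\rfloor$, this number exceeds $b_0$ with probability at most $(e\bar\mu/b_0)^{b_0}$. For a large constant $C_0$ this is at most $16^{-b_0}=O(\kappa^{-4})$. There are $O(\kappa^2)$ channels. With probability tending to one, therefore, no channel is used by more than $b_0$ routes. In each channel, assign different *slots* in $\{1,\dots,b_0\}$ to the routes using it.

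*Step 3: the sets.* Suppose a route has a hop of length $\nu$ that starts or ends at $a$, with slot $l$ in the channel of that hop. An integer $v$ placed at $a$ *reads*, for this hop, the $l$-th least significant binary digit of $v\bmod\nu$. Let $S_a$ consist of the integers whose readings satisfy the following.

- At the position of row $i$, the bits of the routes $(i,1),\dots,(i,L)$ meet the condition on row $i$.
- At the position of column $j$, the bits of the routes $(1,j),\dots,(L,j)$ meet the condition on column $j$.
- At any other position, each route passing through has equal incoming and outgoing bits.

These sets are $Q$-periodic and can be listed modulo $Q$ in time $2^{O(\kappa)}$. All but one contain $0$. Different channels at one position belong to different primes, so by the Chinese remainder theorem every pattern of bits in their slots can be realized. In particular, the exceptional set is nonempty.

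For statement 3, note that $\nabla^\nu u$ vanishes for every $\nu\in\mathcal P$. By (8), both ends of each hop read the same bit. Each route therefore carries a single bit, and these bits form a matrix meeting all conditions.

For statement 2, take such a matrix and write the entry $(i,j)$ into the slots of route $(i,j)$. This prescribes for every used channel a residue smaller than $2^{b_0}<\nu$.

The three channels of a route have the representatives $2i$, $2i+\nu_1-\nu_2$ and $2i+\nu_1+\nu_2-2\nu_3$. They lie in $E=\mathbb Z\cap(-20\kappa,21\kappa]$. Since $\#E=41\kappa<\nu$, each used channel has exactly one representative in $E$.

By the Chinese remainder theorem, choose integers $u(z)\in[0,Q)$ for $z\in E$ with all the prescribed residues. Interpolate them by a polynomial $u$ of degree less than $41\kappa$. With $z_0=\min E$, Newton's formula reads

$$u(z)=\sum_{j<41\kappa}\nabla^ju(z_0)\binom{z-z_0}{j}.$$

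So $u$ is integer-valued on $\mathbb Z$. By (8) it is $\nu$-periodic modulo each $\nu\in\mathcal P$, and hence $u(a)\in S_a$ for all $a$. Finally, for $|z|\le ym$,

$$|u(z)|\le\sum_{j<41\kappa}2^jQ\frac{(2ym)^j}{j!}\le2^{261\kappa}e^{2m}y^{41\kappa}\le16^my^{41\kappa}.\qquad∎$$

### 5.5. The blurred staircase

Take the sets of Lemma 5.3. Let $\omega$ be a large integer constant, assume $m\ge\omega$, and put

$$\rho=2^\omega,\qquad \eta=\rho^{-2m},\qquad b=\rho\sqrt m,\qquad R=\omega\rho m,\qquad n=\rho^{8m-120\kappa}.$$

We write $X\lesssim X'$ if $X\le\omega^{Cm}X'$ with $C$ independent of $\omega$ and $m$. For example, $\rho$, $R$ and $16^m$ are all $\lesssim1$. Since $\rho^\kappa=2^{\omega m/400}$, we can choose $\omega$ so large that each of the finitely many factors $\omega^{Cm}$ below is at most $\rho^\kappa$.

We work on $[-R,R]$, with bandwidth $b$ and sampling points $-R+2Ri/n$. An affine map turns this into (2) with $h=1/(2\omega\sqrt m)$. The grid is

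$$\{a+\eta v:\ 0\le a\le m,\ v\in S_a,\ |v|\le16^m\}.$$

It has fewer than $n$ points. They form disjoint *clusters* around $0,\dots,m$, all inside $(-1,m+1)$.

Let $P(z)=\prod_{a=0}^m(z-a)$, $c_m=m!^2/\binom{2m}{m}$ and

$$w_a=\frac{c_m}{P'(a)^2}=\binom ma^2\Big/\binom{2m}m.$$

These weights are at least $4^{-m}$ and sum to one. The reference staircase $f^\circ=\sum_aw_a\mathbf 1_{[a,\infty)}$ need not have all its jumps on the grid. For a step function $g$, let $\operatorname{dist}(g)$ be the Euclidean norm of $\varphi_b*(g-f^\circ)$ at the sampling points.

**Lemma 5.4.** *There is a nondecreasing $\vartheta^*\in[0,1]^p$, computable from the grid, with exactly $m+2$ jumps and $\operatorname{dist}(\vartheta^*)\le\rho^{-18\kappa}$. If the formula is satisfiable, there is also a nondecreasing $\vartheta\in[0,1]^p$ with exactly $m+1$ jumps and $\operatorname{dist}(\vartheta)\le\rho^{-18\kappa}$.*

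*Proof.* For real $s$ let $F_s(z)=\Phi((s-z)/b)$. This is the blurred value at $s$ of a unit jump at $z$. On the real line, $|F_s'|\le1$ and $|F_s''|\le1$.

Choose $a^*$ such that $0\in S_a$ for all $a\ne a^*$. By periodicity, $S_{a^*}$ contains numbers $v^-$ and $v^+$ with $-Q\le v^-<0<v^+\le Q$. Split the jump of $f^\circ$ at $a^*$ into two positive jumps at $a^*+\eta v^\pm$ with centre of mass $a^*$. Call the result $\vartheta^*$. By Taylor's formula,

$$\|\varphi_b*(\vartheta^*-f^\circ)\|_\infty\le\eta^2Q^2\lesssim\rho^{-4m}.$$

Now let $u$ be the polynomial of Lemma 5.3(2), and let $\beta_a$ be the residue of $c_mu/P^2$ at $a$:

$$\beta_a=w_a\Big(u'(a)-2u(a)\sum_{a'\ne a}\frac1{a-a'}\Big).$$

By (9) and Cauchy's estimate, $|\beta_a|\lesssim1$. Also $\sum_a\beta_a=0$, because $u/P^2=O(|z|^{-2})$ at infinity.

Let $\vartheta$ start at $0$ and jump by $w_a+\eta\beta_a$ at $a+\eta u(a)$. These jumps are positive, lie on the grid and sum to one. By Taylor's formula, $\varphi_b*(\vartheta-f^\circ)(s)$ equals, up to an error $\lesssim\eta^2$,

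$$\eta\sum_a\big(\beta_aF_s(a)+w_au(a)F_s'(a)\big)=\frac{\eta\,c_m}{2\pi\mathrm i}\oint_{|z|=\rho m}\frac{u(z)F_s(z)}{P(z)^2}\,dz.$$

On the contour, $|P(z)|\ge(\rho m/2)^{m+1}$ and $|u(z)|\lesssim\rho^{41\kappa}$. Integrating the normal density vertically from the real axis gives $|F_s(z)|\le1+\sqrt m\,e^{m/2}$, uniformly in $s$. Since $c_m\le m^{2m}$, we obtain

$$\|\varphi_b*(\vartheta-f^\circ)\|_\infty\lesssim\eta\rho^{41\kappa-2m}+\eta^2\lesssim\rho^{41\kappa-4m}.$$

Multiplication by $\sqrt n=\rho^{4m-60\kappa}$ proves both claims. ∎

**Lemma 5.5.** *If $g\in\mathcal S[m+1]$ and $\operatorname{dist}(g)\le\rho^{34\kappa}$, then $g$ has exactly $m+1$ jumps and the formula is satisfiable.*

*Proof.* Put $D=g-f^\circ$ and $G=\varphi_b*D$. Then $|D|\le1$, and $G$ has total variation at most $m+2$. Comparison with a Riemann sum and the Cauchy–Schwarz inequality give

$$\int_{-R}^R|G|\le2R\Big(\frac{\operatorname{dist}(g)}{\sqrt n}+\frac{m+2}n\Big)\le\theta:=\rho^{95\kappa-4m}.$$

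*Step 1: moments.* Let $D_-$ and $D_+$ be the constant values of $D$ to the left of $-1$ and to the right of $m+1$. On the unit intervals at the two ends of $[-R,R]$, the function $G$ differs from $D_-$ and $D_+$, respectively, by at most $2e^{-\omega^2m/8}$. This is at most $\theta$ for large $\omega$. Hence $|D_\pm|\le2\theta$.

Put $D_0=D\mathbf 1_{[-1,m+1]}$ and $G_0=\varphi_b*D_0$. Then

$$\int_{-R}^R|G_0|\lesssim\theta,\qquad |G_0(s)|\le e^{-s^2/(8b^2)}\quad\text{for }|s|\ge R.$$

For standard normal $Z$, the Hermite polynomials $\mathrm{He}_j(y)=\mathbf E(y+\mathrm iZ)^j$ satisfy $\mathbf E\,\mathrm{He}_j(y+Z)=y^j$ and $|\mathrm{He}_j(y)|\le(|y|+\sqrt j)^j$. Since $R/b=\omega\sqrt m$, for $j\le2m$ we find

$$\begin{aligned}\Big|\int(t/b)^jD_0(t)\,dt\Big|&=\Big|\int\mathrm{He}_j(s/b)G_0(s)\,ds\Big|\\&\le m^{j/2}\Big((2\omega)^{2m}\int_{-R}^R|G_0|+2b\sqrt m\int_\omega^\infty(2y)^{2m}e^{-my^2/8}\,dy\Big).\end{aligned}$$

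For large $\omega$ we have $4y^2e^{-y^2/8}\le2^{-6y}$ on $[\omega,\infty)$, so the last integral is at most $\rho^{-6m}\le\theta$. As $b/m=\rho/\sqrt m$, it follows that

$$\Big|\int(t/m)^jD_0(t)\,dt\Big|\lesssim\rho^j\theta\qquad(j\le2m).$$

Let $\psi$ be a polynomial of degree at most $2m+1-100\kappa$ with $|\psi|\lesssim1$ on the disc $|z|\le2m$. By Cauchy's estimates, its coefficients in powers of $t/m$ are $\lesssim1$. So are $\psi'$ and $\psi''$ on $[-1,m+1]$. Integration by parts gives

$$\Big|\int\psi\,dD\Big|=\Big|\psi(m+1)D_+-\psi(-1)D_--\int\psi'D_0\Big|\lesssim\rho^{2m-100\kappa}\theta=\eta\rho^{-5\kappa}. \tag{10}$$

*Step 2: one jump per cluster.* Take the Lagrange polynomial $\psi(z)=P(z)/((z-a)P'(a))$. It has degree $m$ and is bounded by $(6e)^m$ on the disc.

Let $\tilde w_a$ be the sum of the jumps of $g$ in cluster $a$. Every jump of $g$ has modulus at most one and lies within $16^m\eta$ of an integer. So $\int\psi\,dg$ differs from $\tilde w_a$ by $\lesssim\eta$, while $\int\psi\,df^\circ=w_a$. By (10),

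$$|\tilde w_a-w_a|\lesssim\eta. \tag{11}$$

As $w_a\ge4^{-m}>\rho^\kappa\eta$, each of the $m+1$ clusters contains a jump. Each therefore contains exactly one, at a point $a+\eta u_a$ with $u_a\in S_a$.

*Step 3: the displacements form a polynomial.* Let $B=\{a_0,\dots,a_0+100\kappa\}\subset\{0,\dots,m\}$ and $P_B(z)=\prod_{a\in B}(z-a)$. Take

$$\psi=\frac{(100\kappa)!\,P^2}{c_mP_B}.$$

This polynomial has degree $2m+1-100\kappa$. On the disc it is bounded by $(3m)^{2m+1}4^m/m!^2\lesssim1$.

It vanishes at $0,\dots,m$. At these points, $\psi'(a)=0$ for $a\notin B$, and $w_a\psi'(a)=(100\kappa)!/P_B'(a)$ for $a\in B$. By Taylor's formula and (11), the integral $\int\psi\,dD=\sum_a\tilde w_a\psi(a+\eta u_a)$ equals, up to an error $\lesssim\eta^2$,

$$\eta\sum_{a\in B}\frac{(100\kappa)!\,u_a}{P_B'(a)}=\eta\,\nabla^{100\kappa}u_{a_0}.$$

Now (10) yields $|\nabla^{100\kappa}u_{a_0}|\le\rho^\kappa(\rho^{-5\kappa}+\eta)<1$. The left side is an integer, so it vanishes. This holds for every $a_0$, and Lemma 5.3(3) completes the proof. ∎

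### 5.6. Proof of Theorem 2.3

Suppose that $\tilde K$ has the stated running time and success probability. Given a formula with $M$ clauses, construct the instance of Section 5.5 and simulate data from $\vartheta^*$. Declare the formula satisfiable if and only if $\tilde K=m+1$. The rounded data can be simulated in time $n^{O(1)}$, up to an error $o(1)$ in total variation.

Since $n=\rho^{3080\kappa}$, we have

$$m+2\le\log n\qquad\text{and}\qquad(\rho^{34\kappa}-1)^2\ge\rho^{62\kappa}\ge n^{1/50}.$$

If the formula is unsatisfiable, Lemma 5.5 shows that $\operatorname{dist}(g)>\rho^{34\kappa}$ for all $g\in\mathcal S[m+1]$. By Lemma 5.4 and the triangle inequality, $\Gamma(\vartheta^*)\ge\rho^{34\kappa}-1$. So $\vartheta^*$ belongs to the class in the theorem, and $\tilde K=m+2$ with probability at least $2/3-o(1)$.

If the formula is satisfiable, consider $\vartheta$ from Lemma 5.4. Lemma 5.5 shows that $\operatorname{dist}(g)>\rho^{34\kappa}$ for all $g\in\mathcal S[m]$. So $\Gamma(\vartheta)\ge\rho^{34\kappa}-1$, and $\vartheta$ belongs to the class. Moreover $\|A(\vartheta-\vartheta^*)\|\le2\rho^{-18\kappa}$, so the laws of the data under $\vartheta$ and $\vartheta^*$ differ by $o(1)$ in total variation. Hence $\tilde K=m+1$ with probability at least $2/3-o(1)$.

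A majority vote over a constant number of repetitions decides satisfiability with bounded error. Because $\log n=O(\sqrt M)$, the total running time is

$$n^{O(1)}+O(n^{c\log n})\le2^{C'cM+O(\sqrt M)}$$

for an absolute constant $C'$. For $c<c_1/C'$ this contradicts (F3). ∎
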